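# Coverage Sketches under Matroid Constraints: The Exact Trade-off between Size and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of maximum $k$-cover with $n$ sets, spread over many machines, can be solved almost optimally from one message of $\tilde O(n)$ bits per machine. We determine what happens when the cardinality constraint is replaced by a matroid known in advance. Let $\rho_L=\frac12+\frac1{2L}$. For every fixed integer $L\ge1$ and every fixed approximation factor strictly between $\rho_{L+1}$ and $\rho_L$, the optimal message length of a one-round protocol with shared randomness is $\tilde\Theta(n^{1+1/L})$. The upper bound holds for all matroids and uses exponential-time decoding. The lower bound is unconditional and holds for partition matroids.

For sketches of size $\tilde O(n)$ the threshold is $1/2$, and we achieve $1/2-\varepsilon$ in polynomial time. Set costs have a similar effect. For set cover with a fixed fraction $\lambda$ of outliers and polynomially bounded costs, the best factor attainable from such sketches lies between $1/\lambda-1$ and $1/\lambda$. With unit costs, a factor close to $\ln(1/\lambda)$ is known to be attainable.

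## 1 Introduction

Distributed algorithms for submodular maximization usually move whole items between machines and evaluate them through an oracle. In a coverage problem an item is a set, and one set may be too large to move. Bateni, Esfandiari and Mirrokni [2, 3] avoided this difficulty for $k$-cover. They sample elements, discard some edges of high-degree elements, and obtain a sketch whose size is nearly linear in the number of sets.

Their construction treats all sets as interchangeable. Many selection problems do not: they impose quotas on categories, or charge different prices for different sets. Uniform sampling still works for a matroid of rank $k$, but it keeps $\tilde O(nk)$ edges, which can be quadratic in $n$. This paper asks how small a sketch can be under such constraints. For matroids we find the whole trade-off between size and approximation.

**Problem Formulation.** There are $n$ sets, indexed by $[n]$, over a ground set $\mathcal E$ of $m$ elements. A pair $(i,v)$ is an *edge* if set $i$ contains element $v$. For $S\subseteq[n]$, let $\Gamma(S)$ be the union of its sets and let $\mathcal C(S)=|\Gamma(S)|$. In *matroid coverage* we are given a matroid on $[n]$ and seek an independent $S$ maximizing $\mathcal C(S)$. The optimum is denoted $\mathsf{Opt}$. In *set cover with $\lambda$ outliers* we seek a cheap family covering at least $(1-\lambda)m$ elements, and we compare its cost with that of the cheapest full cover.

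**Sketching Model.** The edges are distributed arbitrarily among polynomially many machines. All parties know $n$, $m$ and the constraint, and they have free access to shared random bits. In a *one-round protocol*, each machine sends one message to a coordinator, who outputs a solution. The *size* of the protocol is the maximum message length in bits. Lower bounds in this model apply to linear sketches and to mergeable summaries. Our one-round sketches are mergeable, so they can also be aggregated along a tree or maintained in one pass over a stream of edges.

**Our Contributions.** Let $\rho_L=\frac12+\frac1{2L}$. Our main result, Theorems 1 and 10 together, is that for every fixed $L\ge1$,

$$
\text{a fixed factor in }(\rho_{L+1},\rho_L)\text{ for matroid coverage has optimal sketch size }\tilde\Theta\big(n^{1+1/L}\big).
$$

Here the size is for the worst matroid, and the coordinator's running time is unrestricted. Thus factors between $3/4$ and $1$ cost about $n^2$ bits, factors between $2/3$ and $3/4$ cost $n^{3/2}$, factors between $5/8$ and $2/3$ cost $n^{4/3}$, and so on.

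In particular, near-linear sketches cannot beat $1/2$ by a constant. We match this with a polynomial-time algorithm (Theorem 3). Interaction removes the barrier: if each element resides on one machine, $O(1/\varepsilon)$ rounds of near-linear messages give $1-1/e-\varepsilon$ (Theorem 9). Section 5 treats set costs.

*Table 1. Results for fixed $L,\varepsilon,\lambda$. A dagger marks exponential-time decoding.*

| Problem | Credit | Rounds | Approximation | Size |
|---|---|---|---|---|
| $k$-cover | sketch of [2, 3] | 1 | $1-\frac1e-\varepsilon$, or $1-\varepsilon$ † | $\tilde O(n)$ |
| matroid of rank $k$ | uniform sampling, as in [15] | 1 | $1-\varepsilon$ † | $\tilde O(nk)$ |
| matroid | Theorem 3 | 1 | $\frac12-\varepsilon$ | $\tilde O(n)$ |
| matroid | Theorem 10 | 1 | $\rho_L-\varepsilon$ † | $\tilde O(n^{1+1/L})$ |
| partition matroid | Theorem 1 | 1 | $\rho_{L+1}+\varepsilon$ | $\Omega(n^{1+1/L})$ |
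| matroid, elements not split | Theorem 9 | $O(1/\varepsilon)$ | $1-\frac1e-\varepsilon$ | $\tilde O(n)$ |
| $\lambda$ outliers, unit costs | sketch of [2, 3] | 1 | $(1+\varepsilon)\ln\frac1\lambda$ | $\tilde O(n)$ |
| $\lambda$ outliers, polynomial costs | Corollary 14 | 1 | $\frac1\lambda+\varepsilon$ | $\tilde O(n)$ |
| $\lambda$ outliers, polynomial costs | Corollary 14 | 1 | $\frac1\lambda-1-\varepsilon$ | $n^{1+\Omega(1)}$ |

The trade-off has a simple source. A part of the matroid that contributes many sets to a solution needs a dense sample of elements. A part that offers many candidates for few places can afford only a sparse sample. With nested samples, the coordinator can measure how a set overlaps more densely sampled sets, but not the other way round. It is therefore in the position of an online algorithm that receives the sets in order of sampling rate. An overhead of $n^{1/L}$ in size groups these arrivals into $L$ batches, and $\rho_L$ is the best factor possible with $L$ batches.

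**Further Related Work.** Near-linear sketches for $k$-cover appear in [2, 3, 15], and a linear sketch is given in [8]. We take element sampling and degree truncation from [2, 3]. Sketches that preserve every value of a coverage function, for which $\tilde O(n^2)$ bits suffice, are studied in [5]. Matroid constraints have been treated in MapReduce [6] and in streams [10, 17], with whole items and a value oracle. We know of no earlier constant-factor sketch of size $\tilde O(n)$ for general matroids in our model.

The closest lower bound is due to Feldman, Norouzi-Fard, Svensson and Zenklusen [11]. They prove a threshold of $1/2$ for one-way protocols under a cardinality constraint, with communication bounds that are at most linear in $n$. Our instances borrow their pattern of nested, shrinking supports. Hiding a common instance among private decoys follows [1, 7].

Our analysis of the factor $1/2$ adapts that of the locally greedy algorithm [13]. Using a separate convex program for each batch is in the spirit of Feng and Niazadeh's work on multi-stage matching [12]. The $r$-round factor in Theorem 9 also arises for threshold algorithms under a cardinality constraint [14].

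**More Notation.** Let $N(v)$ be the family of sets containing $v$, and write $x(S)=\sum_{i\in S}x_i$. For weights $\omega:\mathcal E\to[0,1]$, define

$$
F_\omega(x)=\sum_v\omega(v)\Big(1-\prod_{i\in N(v)}(1-x_i)\Big),\qquad
G_\omega(x)=\sum_v\omega(v)\big(1-e^{-x(N(v))}\big).
$$

We omit $\omega$ when it is identically $1$. The function $G_\omega$ is concave, and $G_\omega\le F_\omega$ on $[0,1]^n$. The notation $\tilde O$ hides factors polylogarithmic in $nm/\varepsilon$. "With high probability" means with failure probability $(nm)^{-c}$, for any desired constant $c$. We use three standard facts.

- **Rounding** [4]. Given $x$ in a matroid polytope, randomized pipage rounding returns an independent $S$ with $\mathbb E\,\mathcal C(S)\ge F(x)$. It runs in polynomial time and does not look at the coverage instance.
- **Concentration.** Let $Y$ be a sum of independent variables in $[0,b]$. For $\delta\in(0,1]$ and $a>0$, Bernstein's inequality gives
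$$\Pr\big[|Y-\mathbb EY|>\delta\,\mathbb EY+a\big]\le2e^{-\delta a/(3b)}.\tag{1}$$
- **Regret** [16]. Let $\mathcal K$ be a closed convex subset of $\{y\in\mathbb R^d_{\ge0}:\|y\|_1\le1\}$. Against any $T$ linear gain vectors in $[0,1]^d$, even adaptively chosen ones, follow-the-regularized-leader with the entropy regularizer has regret $O(\sqrt{T\log(d+1)})$. Each step is a convex program over $\mathcal K$.

## 2 Limits of Sketching

We begin by showing that matroids rule out sketches as good as those for $k$-cover.

**Theorem 1.** *Fix an integer $L\ge2$ and $\varepsilon>0$. For every large $n$ there is a partition matroid on $[n]$ such that any one-round protocol returning a $(\rho_L+\varepsilon)$-approximation with probability at least $1/2$ has size $\Omega(n^{1+1/(L-1)})$. This holds with a constant number of machines, $m=\mathrm{poly}(n)$, and all edges of each element on one machine.*

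We describe the instances with an extra parameter $X\ge1$, which is needed in Section 5. Let $M=\lceil3LX/\varepsilon\rceil$ and let $Q$ be a large integer. For each *level* $\ell\in[L]$, put
$$q_\ell=L+1-\ell,\qquad d_\ell=Q^{L-\ell}.$$

*Sets.* The sets are the tuples $(\ell,\nu,a,b)$ with a *name* $\nu\in[MQ^{\ell-1}]$, a *group* $a\in[d_\ell]$ and an *option* $b\in[M]$. Hence $n=LM^2Q^{L-1}$.

*Elements.* There are $M$ machines. Each holds its own copy of
$$U=\prod_{\ell=1}^L\big([d_\ell]\times[q_\ell]^M\big).$$
Write an element as $v=(a_\ell,e_\ell)_{\ell\in[L]}$. The pair $(a,b)$ *hits* $v$ at level $\ell$ if $a_\ell=a$ and $e_\ell(b)=1$. A *key* of level $\ell$ is a map $o:[d_\ell]\to[M]$. It hits $v$ if $(a_\ell,o(a_\ell))$ hits $v$ at level $\ell$.

*Trees.* Each machine has a tree whose nodes are the words over $[Q]$ of length less than $L$. Choose a uniformly random leaf $\pi$, and glue the $M$ trees along the path from the root to $\pi$. In the glued tree:

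- give the nodes of length $\ell-1$ distinct names from $[MQ^{\ell-1}]$, uniformly at random;
- give each node of length $\ell\ge1$ an independent uniform key of level $\ell$.

The names and keys in the tree of any one machine are independent of $\pi$.

*Edges.* An element is *alive* at a node $w$ of its machine's tree if it is hit by no key on the path to $w$, including the key of $w$. Suppose $w$ has length $\ell-1$ and name $\nu$. The machine puts into set $(\ell,\nu,a,b)$ all its elements that are alive at $w$ and are hit by $(a,b)$ at level $\ell$.

Let $\nu_1,\dots,\nu_L$ be the names on the common path and $o_1,\dots,o_{L-1}$ its keys. Put $o_L\equiv1$, which hits every element because $q_L=1$. The *planted solution* consists of the sets $(\ell,\nu_\ell,a,o_\ell(a))$ for all $\ell$ and $a$. It covers every element, at the first level whose key hits that element.

For an output $S$, let $x_\ell$ be its number of level-$\ell$ sets divided by $d_\ell$. Define
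$$\Upsilon(x)=\frac1L\sum_{\ell=1}^{L-1}\prod_{j=1}^{\ell}\Big(1-\frac1{q_j}\Big)^{x_j}.$$

**Lemma 2.** *There is $c=c(L,X,\varepsilon)>0$ such that, for large $Q$, every protocol of size $s\le cQ^L$ has the following property with probability at least $2/3$. If all $x_\ell\le X$, then the output leaves at least $(\Upsilon(x)-\varepsilon)m$ elements uncovered.*

*Proof.* It suffices to treat each fixing of the protocol's randomness. Let $\Pi=(\Pi_1,\dots,\Pi_M)$ be the messages.

*The messages say little about the common keys.* Fix $\ell<L$. Let $Z$ consist of $\pi$, all names, and all keys of levels other than $\ell$. The key $o_\ell$ is independent of $Z$, and the messages are independent given $(Z,o_\ell)$. Therefore
$$I(o_\ell;\Pi)\le I(o_\ell;\Pi\mid Z)\le\sum_{t=1}^M I(o_\ell;\Pi_t\mid Z).$$

Let $Z_t$ consist of the names of machine $t$ and its keys of levels other than $\ell$. Its $Q^\ell$ keys $o^t_w$ of level $\ell$ are independent of each other and of $Z$. Together with $Z_t$ they determine $\Pi_t$. Since $\pi$ is uniform and independent of $Z_t$,
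$$I(o_\ell;\Pi_t\mid Z)=Q^{-\ell}\sum_{w\in[Q]^\ell}I(o^t_w;\Pi_t\mid Z_t)\le sQ^{-\ell}.$$

*The output rarely agrees with these keys.* Let $B_\ell(a)$ be the set of options that the output uses in group $a$ of level $\ell$, under any name. Let $\theta_\ell$ be the fraction of groups with $o_\ell(a)\in B_\ell(a)$, and put $\xi=\varepsilon/(3L)$.

If $o_\ell$ were independent of $\Pi$, Hoeffding's inequality would bound the probability of $\theta_\ell>x_\ell/M+\xi$ by $e^{-2\xi^2d_\ell}$. By data processing, an event of probability at most $e^{-y}$ under the product of the marginals has true probability at most $(I(o_\ell;\Pi)+1)/y$. So the probability that this event occurs for some $\ell<L$ is at most
$$\frac{L}{2\xi^2}\Big(\frac{Ms}{Q^L}+\frac1Q\Big)\le\frac13,$$
for small $c$ and large $Q$. Assume that it does not occur and that all $x_\ell\le X$. Then $\sum_{\ell<L}\theta_\ell\le2\varepsilon/3$.

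*Many elements stay uncovered.* Pick a uniformly random element $v$. For $\ell<L$, let $\mathcal A_\ell$ be the event that

- $o_\ell$ is the first common key to hit $v$, and
- for every $j\le\ell$, no $b\in B_j(a_j)\setminus\{o_j(a_j)\}$ has $e_j(b)=1$.

These events are disjoint. Given all the $a_j$, the two conditions involve different coordinates of $v$, and the first has probability $q_\ell^{-1}\prod_{j<\ell}(1-1/q_j)=1/L$. The average of $|B_j(a)|$ over $a$ is at most $x_j$. Jensen's inequality thus gives $\sum_\ell\Pr[\mathcal A_\ell]\ge\Upsilon(x)$.

Suppose $\mathcal A_\ell$ holds and $o_j(a_j)\notin B_j(a_j)$ for all $j<L$. Then no chosen set named on the common path covers $v$: those of level at most $\ell$ miss it, and it is not alive at the later nodes. So these sets leave a fraction at least $\Upsilon(x)-2\varepsilon/3$ uncovered.

Any other set of level $\ell$ has elements on at most one machine, and so covers at most $|U|/d_\ell$ elements. Together the chosen sets of this kind cover at most $LX|U|\le\varepsilon m/3$. ∎

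*Proof of Theorem 1.* The matroid allows one set for each pair $(\ell,a)$. The planted solution is independent, so $\mathsf{Opt}=m$. Every independent output has all $x_\ell\le1$, and hence
$$\Upsilon(x)\ge\frac1L\sum_{\ell=1}^{L-1}\frac{L-\ell}{L}=1-\rho_L.$$
Apply Lemma 2 with $X=1$ and $\varepsilon/2$. The size must be $\Omega(Q^L)=\Omega(n^{L/(L-1)})$. Other values of $n$ are reached by adding empty sets. ∎

## 3 Distributed Algorithms

By Theorem 1, sketches of size $n^{1+o(1)}$ cannot beat $1/2$ by a constant. We now attain this threshold.

**Theorem 3.** *For every matroid, given by an independence oracle, and every $\varepsilon\in(0,1/2)$, there is a mergeable sketch of size $\tilde O(n/\varepsilon^5)$ from which a $(1/2-\varepsilon)$-approximation to matroid coverage is computed in polynomial time, with high probability.*

### 3.1 The Sketch

We work with any down-closed polytope $\mathcal P\subseteq[0,1]^n$ that contains the unit vectors and has a polynomial-time separation oracle. A matroid polytope qualifies once loops are removed.

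Let $\mathsf{Opt}^*=\max_{x\in\mathcal P}F(x)$. For matroids, rounding shows that $\mathsf{Opt}^*=\mathsf{Opt}$. We assume that there is at least one edge, so $1\le\mathsf{Opt}^*\le m$.

The sampling rates come from the proportionally fair point of $\mathcal P$.

**Lemma 4.** *One can compute in polynomial time a point $z\in\mathcal P$ such that the numbers $k_i=2nz_i$ lie in $[1,2n]$ and*
$$\sum_i x_i/k_i\le1\qquad\text{for all }x\in\mathcal P.\tag{2}$$

*Proof.* Let $z^*$ maximize $\sum_i\ln z_i$ over $\mathcal P$. First-order optimality gives $\sum_ix_i/z_i^*\le n$ on $\mathcal P$. Compute $z\in\mathcal P$ whose objective is within $0.1$ of the maximum, and put $a_i=z_i/z_i^*$. Then $\sum_i(a_i-1-\ln a_i)\le0.1$. Every term is nonnegative, so every $a_i\ge1/2$. This proves (2). Applying (2) to the unit vectors gives $k_i\ge1$. ∎

Number the sets so that $k_1\ge\dots\ge k_n$. The sketch uses nonincreasing numbers $\bar k_i\in[k_i,\beta k_i]$ and a parameter $K\ge C\varepsilon^{-2}\log(nm/\varepsilon)$, where $C$ is a large constant. In this section $\bar k_i=k_i$ and $\beta=1$.

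> **Algorithm 1: Construction of the sketch**
>
> Let $\tau=\varepsilon^{-1}\ln(1/\varepsilon)$. For each guess $V\in\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$, build the required number of independent *samples* as follows.
>
> 1. Draw a shared uniform hash $h:\mathcal E\to[0,1]$, and put $p_i=\min\{1,K\bar k_i/V\}$.
> 2. *Truncate.* Retain edge $(i,v)$ only if $z(N(v)\cap[i-1])<\tau$.
> 3. *Sample.* Of the retained edges, keep $(i,v)$ only if $h(v)\le p_i$.
> 4. If more than $12K\beta n(\tau+1)$ edges remain, abandon the guess $V$.
>
> To merge two sketches, apply Steps 2–4 to the unions of corresponding samples. An abandoned guess stays abandoned.

The *right guess* is the one with $\mathsf{Opt}^*\le V<2\mathsf{Opt}^*$. The *truncated instance* is the result of applying Step 2 alone to the whole input.

**Lemma 5.**

1. *In the truncated instance, some $x^*\in\mathcal P$ has $F(x^*)\ge(1-\varepsilon)\mathsf{Opt}^*$.*
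2. *For each guess that is not abandoned, merging produces exactly the samples of the whole input.*
3. *With high probability, the right guess is not abandoned during polynomially many merges in a fixed order.*

*Proof.* (1) Let $x$ attain $\mathsf{Opt}^*$ and take $x^*=(1-\varepsilon)x+\varepsilon z$. An element that loses no edge keeps at least a $1-\varepsilon$ fraction of its probability of being covered. An element that loses an edge retains neighbors of $z$-weight at least $\tau$. It is therefore covered with probability at least $1-e^{-\varepsilon\tau}=1-\varepsilon$.

(2) Let $H(E)$ be the result of Steps 2 and 3 on an edge set $E$. We claim that $H(E)\subseteq E'\subseteq E$ implies $H(E')=H(E)$. Edges of $H(E)$ still pass both tests in $E'$. Now take an edge that passes the hash test but is truncated in $E$. It is preceded by retained edges of weight at least $\tau$. These pass the hash test because the $p_i$ are nonincreasing, so they lie in $E'$, and the edge is truncated again. Apply the claim with $E=E_1\cup E_2$ and $E'=H(E_1)\cup H(E_2)$.

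(3) Consider the truncation of any fixed subset of the input. In it $z(N(v))\le\tau+1$, so
$$\sum_vz(N(v))\le(\tau+1)\sum_v\min\{1,z(N(v))\}\le2(\tau+1)G(z)\le2(\tau+1)V.$$
Since $p_i\le2K\beta nz_i/V$, a sample has at most $4K\beta n(\tau+1)$ edges in expectation. Elements contribute independently, at most $n$ edges each. By (1), the limit is exceeded with probability at most $2e^{-K}$. Take a union bound. ∎

In the analysis of our algorithms, $N,\Gamma,\mathcal C,F,G$ now refer to the truncated instance. Truncation can only lower the coverage of a family. We analyze the samples as if no guess were abandoned, and the coordinator simply skips the abandoned ones.

Call $\psi:\mathcal E\to[0,1]$ *$i$-local* if the coordinator can compute $\psi(v)$ from $N(v)\cap[i]$. Write $\psi(S)=\sum_{v\in\Gamma(S)}\psi(v)$.

**Lemma 6.** *Let an $i$-local $\psi$ and a family $S\subseteq[i]$ be chosen independently of a sample. That sample yields an estimate $\hat\psi(S)\ge0$ such that, for $\delta\in(0,1]$ and $a>0$,*
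$$\Pr\big[|\hat\psi(S)-\psi(S)|>\delta\psi(S)+a\big]\le2\exp\big(-\delta aK\bar k_i/(3V)\big).$$

*Proof.* If $h(v)\le p_i$, the sample contains all edges from $v$ to $[i]$. So the coordinator can compute
$$\hat\psi(S)=\frac1{p_i}\sum_{v\in\Gamma(S),\ h(v)\le p_i}\psi(v).$$
This is exact when $p_i=1$. Otherwise apply (1) with $b=V/(K\bar k_i)$. ∎

The next lemma lets the coordinator choose among candidate solutions without knowing the right guess.

**Lemma 7.** *Let $\sigma\ge1$. Suppose that for each guess we have polynomially many candidates $S$ with $\mathbf 1_S\in\sigma\mathcal P$, found without using one reserved sample. They can be scored so that, with high probability, every score is at most $\mathcal C(S)$, and every score for the right guess is at least $\mathcal C(S)-4\varepsilon\sigma V$.*

*Proof.* For $i\in S$, let $\psi_i(v)$ indicate that no earlier member of $S$ contains $v$. This function is $i$-local, and $\mathcal C(S)=\sum_{i\in S}\psi_i(\{i\})$. Apply Lemma 6 with $\delta=\varepsilon$ and $a=\varepsilon V/k_i$. By (2), the sum $\hat{\mathcal C}$ of the estimates is within $\varepsilon\mathcal C(S)+\varepsilon\sigma V$ of $\mathcal C(S)$.

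Use the score $(\hat{\mathcal C}-\varepsilon\sigma V)/(1+\varepsilon)$. The upper bound is immediate. The lower bound follows because $\mathcal C(S)\le\sigma F(\mathbf 1_S/\sigma)\le\sigma V$ for the right guess. ∎

### 3.2 Decoding in Polynomial Time

A sample tells us the marginal value of each set with respect to the earlier sets of one fixed solution. We can afford only polylogarithmically many samples, so we feed these marginals to a low-regret algorithm. The marginals of a feasible family may add up to far more than the optimum, which would make the regret too large. We therefore let the algorithm also choose a cap on the value it claims from each set.

**Lemma 8.** *Let $V$ be the right guess and let $\eta>0$. Let weights $\omega:\mathcal E\to[0,1]$ be fixed before sampling and known for the sampled elements. From $T=O(\varepsilon^{-2}\log(n/\varepsilon))$ samples, the coordinator computes in polynomial time a point $x\in\mathcal P$ such that, with high probability,*
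$$G_\omega(\eta x)\ge\frac{\eta}{1+\eta}\big(F_\omega(x^*)-5\varepsilon V\big).$$

*Proof.* Let $W$ be the set of multiples of $\Delta=\varepsilon V/(2n)$ in $(0,V]$. These are the caps. For $y\in\mathbb R_{\ge0}^{[n]\times W}$, define
$$x_i(y)=\sum_{w\in W}\frac Vw\,y_{i,w},\qquad\mathcal K=\{y\ge0:\ \|y\|_1\le1,\ x(y)\in\mathcal P\}.$$
Run the low-regret algorithm on $\mathcal K$. In step $t$ it proposes $y^t$. Put $x^t=x(y^t)$, $G_t=G_\omega(\eta x^t)$ and
$$g_i^t=\sum_{v\in\Gamma(\{i\})}\omega(v)\,e^{-\eta x^t(N(v)\cap[i])}.$$
The weights of sampled elements are known, so Lemma 6 applies to sample $t$. With high probability it gives estimates satisfying
$$|\hat g_i^t-g_i^t|\le\varepsilon g_i^t+\varepsilon V/k_i\qquad\text{for all }i,t.\tag{3}$$
Return the gain vector $\gamma^t_{i,w}=\min\{\hat g_i^t/w,1\}$. We choose $T$ so that the average regret is at most $\varepsilon$. For this it is enough to solve each convex program to inverse-polynomial accuracy.

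*The algorithm's gain.* For each element $v$, comparison with the integral of $e^{-s}$ gives
$$\sum_{i\in N(v)}\eta x_i^t\,e^{-\eta x^t(N(v)\cap[i])}\le1-e^{-\eta x^t(N(v))}.$$
Thus $\eta\langle g^t,x^t\rangle\le G_t$. By (2) and (3),
$$V\langle\gamma^t,y^t\rangle\le\langle\hat g^t,x^t\rangle\le(1+\varepsilon)G_t/\eta+\varepsilon V.\tag{4}$$

*A comparator.* Draw $O$ by including each $i$ independently with probability $x_i^*$. Assign each element of $\Gamma(O)$ to one member of $O$ containing it. Let $s_i$ be the total weight assigned to $i$, and let $w_i$ be $s_i$ rounded down to a multiple of $\Delta$. Note that $s_i\le V$, because $\mathcal P$ contains the unit vectors.

Let $y(O)$ have entry $w_i/V$ at $(i,w_i)$ for each $i\in O$ with $w_i>0$, and zeros elsewhere. Put $y^*=\mathbb E\,y(O)$. Then $x(y^*)\le x^*$ and $\|y^*\|_1\le F_\omega(x^*)/V\le1$, so $y^*\in\mathcal K$.

Both $g_i^t$ and $s_i$ are at least the sum of $\omega(v)e^{-\eta x^t(N(v))}$ over the elements assigned to $i$. Consequently,
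$$F_\omega(x^*)-G_t\le\mathbb E\sum_{i\in O}\min\{g_i^t,s_i\}\le V.$$
By (3) and $\Delta\le\varepsilon V/k_i$, we have $\min\{\hat g_i^t,w_i\}\ge(1-\varepsilon)\min\{g_i^t,s_i\}-\varepsilon V/k_i$. Using (2), we get
$$V\langle\gamma^t,y^*\rangle=\mathbb E\sum_{i\in O}\min\{\hat g_i^t,w_i\}\ge F_\omega(x^*)-G_t-2\varepsilon V.\tag{5}$$

Let $\bar G$ be the average of the $G_t$. The regret bound, (4) and (5) give
$$(1+\varepsilon)\bar G/\eta+\bar G\ge F_\omega(x^*)-4\varepsilon V.$$
Hence $\bar G\ge\frac\eta{1+\eta}(F_\omega(x^*)-5\varepsilon V)$. Output the average $x$ of the $x^t$. By concavity, $G_\omega(\eta x)\ge\bar G$. ∎

*Proof of Theorem 3.* Use $T+1$ samples per guess. Each has $\tilde O(n/\varepsilon^3)$ edges, which gives the size bound. Run the procedure of Lemma 8 for every guess, with $\eta=1$ and $\omega\equiv1$. For the right guess,
$$F(x)\ge G(x)\ge(1/2-O(\varepsilon))\mathsf{Opt}.$$
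Round $x$ independently $O(\varepsilon^{-1}\log(nm))$ times. By Markov's inequality applied to $V-\mathcal C(S)$, each trial has $\mathcal C(S)\ge F(x)-\varepsilon V$ with probability at least $\varepsilon/(1+\varepsilon)$. So some trial does, with high probability. Output the candidate with the highest score in Lemma 7, and rescale $\varepsilon$. ∎

### 3.3 More Rounds

**Theorem 9.** *Suppose all edges of each element lie on one machine, and the coordinator may broadcast between rounds. For every matroid and fixed $r\ge1$, there is a polynomial-time $r$-round protocol with messages of $\tilde O(n/\varepsilon^5)$ bits that achieves the factor $1-(1+1/r)^{-r}-\varepsilon$ with high probability.*

*Proof.* Let $\eta=1/r$. For each guess, maintain a point $\bar x$, initially $0$. In each round the coordinator broadcasts $\bar x$, and the machines send fresh samples. They attach to each sampled element the weight $\omega(v)=e^{-\bar x(N(v))}$, rounded down to a multiple of $\varepsilon/m$. The coordinator obtains $x$ from Lemma 8, rounds its coordinates down to multiples of $\varepsilon/n$, and adds $\eta x$ to $\bar x$.

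Consider the right guess. We have $F_\omega(x^*)\ge F(x^*)-G(\bar x)-\varepsilon V$ and $G(\bar x+\eta x)-G(\bar x)\ge G_\omega(\eta x)$. Rounding $x$ loses at most $\eta\varepsilon V$, since the partial derivatives of $G$ are at most $V$. So one round increases $G(\bar x)$ by at least
$$\frac\eta{1+\eta}\big(F(x^*)-G(\bar x)-8\varepsilon V\big).$$
After $r$ rounds, $\bar x\in\mathcal P$ and $G(\bar x)\ge(1-(1+\eta)^{-r})(F(x^*)-8\varepsilon V)$. Finish as in Theorem 3. ∎

## 4 Algorithms for Larger Sketches

We now match Theorem 1 at every step of the trade-off.

**Theorem 10.** *Fix an integer $L\ge1$ and $\varepsilon>0$. For every matroid there is a mergeable sketch of size $\tilde O(n^{1+1/L})$ from which a $(\rho_L-\varepsilon)$-approximation to matroid coverage can be recovered with high probability. Decoding takes exponential time, and the hidden constant is exponential in $L/\varepsilon$.*

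For $L\le3$ we have $\rho_L>1-1/e$. For small $\varepsilon$, polynomial time is then impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [9].

Let $\kappa_\ell=(2n)^{(L+1-\ell)/L}$ for $\ell\in[L]$. Let $\bar k_i$ be the smallest of these numbers that is at least $k_i$, and say that $i$ has *class* $\ell$ if $\bar k_i=\kappa_\ell$. We use Algorithm 1 with these values, so $\beta=(2n)^{1/L}$. By (2), an independent family has at most $\kappa_\ell$ members of class $\ell$ or higher.

The decoder has $L$ stages, and stage $\ell$ chooses sets of class at most $\ell$. Two issues arise. The choices of different stages must fit together in the matroid, and each stage must hedge against the later ones.

For the first issue, call a family *$(b,\delta)$-robust* if deleting at most $b$ members always lowers its coverage by at most $\delta$. Let $D=2^{\lceil1/\varepsilon\rceil}$.

**Lemma 11.** *Let $V$ be the right guess. Every independent family $O$ has a partition $O_1,\dots,O_L$ such that each $O_\ell$ contains only sets of class at most $\ell$, has at most $D\kappa_\ell$ members, and is $(\sum_{j>\ell}|O_j|,\ \varepsilon V)$-robust.*

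*Proof.* Let $R_1=O$, so $|R_1|\le\kappa_1$. Given $R_\ell$ with $\ell<L$, put its members of class above $\ell$ into $R_{\ell+1}$ and the others into $O_\ell$. At this point $|R_{\ell+1}|\le\kappa_{\ell+1}$.

While $O_\ell$ is not $(|R_{\ell+1}|,\varepsilon V)$-robust, move a subfamily witnessing this from $O_\ell$ to $R_{\ell+1}$. Each move lowers $\mathcal C(O_\ell)\le V$ by more than $\varepsilon V$ and at most doubles $|R_{\ell+1}|$. The process therefore ends with $|R_{\ell+1}|\le D\kappa_{\ell+1}$. Finally, put $O_L=R_L$. ∎

For the second issue, we give each element a price that falls as it becomes more likely to be covered. Suppose that stage $\ell$ covers the element with probability $\mu_\ell$. Let $u_\ell=\prod_{j\le\ell}(1-\mu_j)$, with $u_0=1$, and define
$$\phi_0=\rho_L,\qquad\phi_\ell=\frac{\max\{0,\ \phi_{\ell-1}-\mu_\ell u_{\ell-1}\}}{1-\mu_\ell}\quad(0<\ell<L),\qquad\phi_L=\phi_{L-1}.\tag{6}$$
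The fraction is taken to be $0$ when $\mu_\ell=1$. The price $\phi_\ell$ depends only on $\mu_1,\dots,\mu_\ell$.

**Lemma 12.** *For all $\mu\in[0,1]^L$ we have $\rho_L=\phi_0\ge\dots\ge\phi_L\ge0$, each $\phi_\ell$ is $4$-Lipschitz in $\mu_\ell$, and*
$$1-u_L\ge\sum_{\ell=1}^L\mu_\ell\phi_\ell+\rho_L-\phi_L.\tag{7}$$

*Proof.* For $j\ge2$ and real $t$, direct expansion gives
$$\rho_{j-1}(1-t)^2-(\rho_j-t)=\rho_{j-1}(t-1/j)^2\ge0.\tag{8}$$
We claim that $\phi_\ell\le\rho_{L-\ell}u_\ell$ for $0\le\ell<L$. This is clear for $\ell=0$ and when $\mu_\ell=1$. Otherwise, induction and (8) give
$$\phi_\ell\le u_{\ell-1}\frac{\max\{0,\rho_{L-\ell+1}-\mu_\ell\}}{1-\mu_\ell}\le\rho_{L-\ell}\,u_{\ell-1}(1-\mu_\ell).$$
In particular $\phi_{\ell-1}\le u_{\ell-1}$ for all $\ell\in[L]$, and (6) then shows that $\phi_\ell\le\phi_{\ell-1}$.

The price $\phi_L$ does not depend on $\mu_L$. For $\ell<L$, the claim lets us write $\phi_{\ell-1}=\theta u_{\ell-1}$ with $\theta\le3/4$. As a function of $\mu_\ell$, the price $\phi_\ell$ is continuous and vanishes on $[\theta,1]$. On $[0,\theta)$ its derivative has absolute value
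$$\frac{u_{\ell-1}(1-\theta)}{(1-\mu_\ell)^2}\le\frac1{1-\theta}\le4.$$

Finally, $\mu_\ell u_{\ell-1}\ge\mu_\ell\phi_\ell+\phi_{\ell-1}-\phi_\ell$ for every $\ell$. For $\ell<L$ this follows from (6), and for $\ell=L$ it follows from $\phi_{L-1}\le u_{L-1}$. Summing over $\ell$ proves (7). ∎

Equality holds in (8) at $t=1/j$. These are exactly the hitting probabilities $1/q_\ell$ in the instances of Section 2.

> **Algorithm 2: Decoding in $L$ stages**
>
> Try every guess $V$ and every tuple of integers $0\le n_\ell\le\min\{n,D\kappa_\ell\}$. For each choice, perform Steps 1–3 for $\ell=1,\dots,L$, and then Step 4.
>
> 1. Take a fresh sample. Let $\mathcal I_\ell$ consist of the independent families of at most $n_\ell$ sets, all of class at most $\ell$, whose estimated coverage drops by at most $3\varepsilon V$ whenever at most $\sum_{j>\ell}n_j$ members are deleted.
> 2. Let $\mathcal D_\ell$ be the distribution concentrated on the empty family. Throughout, $\mu_\ell(v)$ is the probability that a draw from $\mathcal D_\ell$ covers $v$, and $\phi_\ell(v)$ is given by (6).
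> 3. Repeat at most $\lceil4/\varepsilon^2\rceil+1$ times. With a fresh sample, find $S\in\mathcal I_\ell$ maximizing $\hat\phi_\ell(S)$. If this exceeds the $\mathcal D_\ell$-average of $\hat\phi_\ell$ by at most $4\varepsilon V$, end the stage. Otherwise scale $\mathcal D_\ell$ by $1-\varepsilon/4$ and put the freed mass on $S$.
> 4. For each $(S_1,\dots,S_L)$ in the product of the supports, let $J_{L+1}=\emptyset$. For $\ell=L,\dots,1$, extend $J_{\ell+1}$ to a maximal independent subfamily $J_\ell$ of $J_{\ell+1}\cup S_\ell$. Record $J_1$ as a candidate.
>
> Output the candidate with the highest score in Lemma 7.

*Proof of Theorem 10.* All tuples use the same $O(L/\varepsilon^2)$ samples, with one sample allotted to each position in the algorithm. Take $K=CDL\varepsilon^{-2}\log(nm/\varepsilon)$. The sketch then has the stated size.

*Accuracy.* Consider the right guess. By Lemma 5 and rounding, some independent $O$ has $\mathcal C(O)\ge(1-\varepsilon)\mathsf{Opt}$. Partition it by Lemma 11, and consider the tuple $n_\ell=|O_\ell|$.

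Each function estimated in stage $\ell$, namely $1$ or the current $\phi_\ell$, depends only on neighbors of class at most $\ell$. It is also fixed before its sample is used. Apply Lemma 6 with $\delta=\varepsilon/2$ and $a=\varepsilon V/2$. For one independent family, the error exceeds $\varepsilon V$ with probability at most $2e^{-\varepsilon^2K\kappa_\ell/12}$. At most $(n+1)^{D\kappa_\ell}$ families are relevant. So with high probability all these estimates are within $\varepsilon V$.

It follows that $O_\ell\in\mathcal I_\ell$, and that every member of $\mathcal I_\ell$ is $(\sum_{j>\ell}n_j,\ 5\varepsilon V)$-robust.

*Each stage ends near an equilibrium.* Step 3 is a Frank–Wolfe iteration. Let $\phi_{\ell,v}(t)$ be the price of $v$ when $\mu_\ell(v)=t$, and put
$$\Psi=\sum_v\int_0^{\mu_\ell(v)}\phi_{\ell,v}(t)\,dt.$$
Then $0\le\Psi\le\sum_v\mu_\ell(v)\le V$.

If an update occurs, the vector $d=\mathbf 1_{\Gamma(S)}-\mu_\ell$ satisfies $\langle\phi_\ell,d\rangle>2\varepsilon V$ and $\|d\|_2^2\le2V$. By the Lipschitz bound, $\Psi$ increases by at least
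$$\frac\varepsilon4\langle\phi_\ell,d\rangle-2\Big(\frac\varepsilon4\Big)^2\|d\|_2^2>\frac{\varepsilon^2V}4.$$
So the stopping test is met within the allowed number of iterations. Since $O_\ell\in\mathcal I_\ell$, the final distribution satisfies
$$\sum_v\mu_\ell(v)\phi_\ell(v)\ge\sum_{v\in\Gamma(O_\ell)}\phi_\ell(v)-6\varepsilon V.\tag{9}$$

*The union is large.* Draw $S_\ell\sim\mathcal D_\ell$ independently. Element $v$ is covered with probability $1-u_L(v)$. By (7) and (9),
$$\mathbb E\,\mathcal C\Big(\bigcup_\ell S_\ell\Big)\ge\sum_v\Big(\rho_L-\phi_L(v)+\sum_{\ell:\ v\in\Gamma(O_\ell)}\phi_\ell(v)\Big)-6L\varepsilon V.$$
Every summand is nonnegative. For $v\in\Gamma(O)$ it is at least $\rho_L$, because $\phi_\ell(v)\ge\phi_L(v)$. Hence some tuple in Step 4 has a union covering at least $\rho_L\mathcal C(O)-6L\varepsilon V$ elements.

*Restoring independence loses little.* The family $J_\ell$ is a basis of $J_{\ell+1}\cup S_\ell$, so $|J_\ell|\ge|S_\ell|$. Therefore
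$$|S_\ell\setminus J_\ell|\le|J_\ell\setminus S_\ell|\le|J_{\ell+1}|\le\sum_{j>\ell}n_j.$$
By robustness, $J_1$ misses at most $5\varepsilon V$ elements of each $\Gamma(S_\ell)$. Some candidate thus covers $(\rho_L-O(L\varepsilon))\mathsf{Opt}$ elements. There are polynomially many candidates for fixed $L$ and $\varepsilon$, so Lemma 7 applies. Rescaling $\varepsilon$ completes the proof. ∎

## 5 Weighted Variants

Weights on elements do not harm the sketch for $k$-cover [2]. Costs on sets do. Suppose set $i$ has a cost $c_i>0$, known in advance. Let $\mathsf{Opt}_B$ be the best coverage within budget $B$, and let $c_{\max}$ be the largest cost not exceeding $B$.

**Theorem 13.** *Fix $\alpha,\varepsilon>0$.*

1. *From a mergeable sketch of size $\tilde O(n)$, one can find in polynomial time a family of cost at most $\alpha B+c_{\max}$ that, with high probability, covers at least $(\frac\alpha{1+\alpha}-\varepsilon)\mathsf{Opt}_B$ elements.*
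2. *There is $\delta>0$ such that a one-round protocol needs size $\Omega(n^{1+\delta})$ to cover $(\frac\alpha{1+\alpha}+\varepsilon)\mathsf{Opt}_B$ elements at cost at most $\alpha B$ with probability $1/2$. This holds even when $\mathsf{Opt}_B=m$ and all costs lie between $\Omega(B/n)$ and $\varepsilon B$.*

Taking $\alpha$ close to $1$ shows that $1/2$ is also the threshold for budgeted coverage with small costs.

*Proof.* (1) Discard the sets costing more than $B$, and let $\mathcal P=\{x\in[0,1]^n:\langle c,x\rangle\le B\}$. Then $\mathsf{Opt}^*\ge\mathsf{Opt}_B$. Apply Lemma 8 with $\eta=\alpha$, and put $y_i=1-e^{-\alpha x_i}$. The point $y$ costs at most $\alpha B$, and for the right guess
$$F(y)=G(\alpha x)\ge\Big(\frac\alpha{1+\alpha}-O(\varepsilon)\Big)\mathsf{Opt}^*.$$

While two coordinates $i,j$ of $y$ are fractional, move along $\pm(\mathbf 1_{\{i\}}/c_i-\mathbf 1_{\{j\}}/c_j)$ until one becomes integral. Choose the sign at random so that the mean is preserved. The cost does not change. The expectation of $F$ does not decrease, because $F$ is multilinear with nonpositive mixed derivatives and hence convex in this direction.

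Round the last fractional coordinate up. The resulting $S$ costs at most $\alpha B+c_{\max}$, so $\mathbf 1_S\in(1+\alpha)\mathcal P$. Repeat and select as in Theorem 3, now with $\sigma=1+\alpha$ in Lemma 7, and rescale $\varepsilon$.

(2) We use the instances of Section 2. The function $\Upsilon$ is convex. For $\ell<L$ put
$$b_\ell=-\partial_\ell\Upsilon(\alpha,\dots,\alpha)>0,$$
and let $b_L>0$ be a small constant. Give each level-$\ell$ set the cost $b_\ell/d_\ell$. The planted solution costs $B=\sum_\ell b_\ell$. For small $b_L$ and large $Q$, all costs lie in the stated range.

An output of cost at most $\alpha B$ satisfies $\sum_\ell b_\ell x_\ell\le\alpha B$. So every $x_\ell$ is at most the constant $X=\max\{1,\alpha B/\min_\ell b_\ell\}$. By convexity,
$$\Upsilon(x)\ge\Upsilon(\alpha,\dots,\alpha)-\sum_{\ell<L}b_\ell(x_\ell-\alpha)\ge\frac1L\sum_{j=1}^{L-1}\Big(\frac jL\Big)^\alpha-\alpha b_L\ge\frac1{1+\alpha}-\frac1L-\alpha b_L.$$
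Choose $L$ and $b_L$ with $1/L+\alpha b_L<\varepsilon/2$, and apply Lemma 2 with $\varepsilon/2$. ∎

**Corollary 14.** *Fix $\lambda\in(0,1)$ and $\varepsilon>0$. Consider set cover with $\lambda$ outliers, where a full cover exists and all costs are within a $\mathrm{poly}(n)$ factor of each other. A mergeable sketch of size $\tilde O(n)$ gives a $(1/\lambda+\varepsilon)$-approximation in polynomial time, with high probability. Any fixed factor below $1/\lambda-1$ requires one-round protocols of size $n^{1+\Omega(1)}$.*

*Proof.* Let $\alpha$ be slightly larger than $1/\lambda-1$, so that $\alpha/(1+\alpha)>1-\lambda$. Let $\varepsilon'$ be sufficiently small. Run part (1) of Theorem 13 with accuracy $\varepsilon'$ for $O(\log n/\varepsilon')$ budgets, spaced by factors of $1+\varepsilon'$ from the least cost to the total cost. Output the cheapest candidate whose score is at least $(1-\lambda)m$.

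Scores are lower bounds on coverage, so the output is feasible. Let $B$ be the first budget that pays for a full cover. For this budget $\mathsf{Opt}^*=m$, so some candidate has a high enough score. It costs at most $(1+\alpha)B$, which proves the upper bound.

For the lower bound, any factor $\alpha<1/\lambda-1$ has $\alpha/(1+\alpha)<1-\lambda$. Apply part (2) of Theorem 13. ∎

## 6 Conclusions

Near-linear sketches preserve almost the whole optimum of $k$-cover. Under a general matroid they can guarantee only half of it, and the guarantee rises in discrete steps, reaching $\frac12+\frac1{2L}-\varepsilon$ at size $\tilde O(n^{1+1/L})$. The upper and lower bounds agree up to polylogarithmic factors for every fixed factor in $(1/2,1)$ other than the breakpoints $\rho_L$.

Three questions remain open. Our lower bounds concern simultaneous messages, and an algorithm for insertion-only streams might do better. We do not know the best trade-off above $1/2$ when decoding must take polynomial time. We also do not know whether the factor in Theorem 9 is optimal for any $r\ge2$.
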